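# Covariance Penalties of Logistic and Local Logistic Regression under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The apparent error of a fitted model falls short of its prediction error, on average, by twice a covariance penalty. For logistic regression, this penalty is usually assessed by asymptotic arguments that need a regular design and probabilities away from zero and one. We determine its worst-case size without such conditions. For every design and every quadratic regularizer, the largest penalty under quadratic loss lies between $1/8$ and $60$ times the degrees of freedom defined by the lower-bound matrix of the log-likelihood. The model may be wrong, and the maximum likelihood estimator need not exist. A Bregman divergence admits such a bound if and only if its generating function has a Lipschitz derivative. The cross-validated penalty admits none, even with three parameters. For local linear logistic regression with bandwidth $h$, the worst-case penalty has exact order $h^{-1}\ln^2(nh)$, rather than the nominal $h^{-1}$. In varying-coefficient models it can grow as a power of $n$. Averaging neighboring local fits restores the nominal order.

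**Short title:** Covariance Penalties under Arbitrary Designs

## 1 Introduction

Model selection rests on knowing how much a procedure gains by being evaluated on its own training data. Efron (1986, 2004) identified this gain, for all losses in the Bregman $q$-class, with a sum of covariances between responses and fitted values. For least squares with homoscedastic errors, the sum equals the error variance times the number of parameters. This holds for every full-rank design, whether or not the model is correct.

For binary responses the corresponding theory is asymptotic. Fan and Zhang (2005) developed approximate cross-validation for local-likelihood fits under Bregman divergence. They showed that the degrees of freedom are asymptotically proportional to $1/h$, with a constant involving neither the design density nor the regression function. They also observed that the local logistic estimate often fails to exist, and stabilized its computation with the lower-bound (LB) matrix of Böhning and Lindsay (1988). The LB matrix has its own leverages $\mathcal S_i$, which do not depend on the responses. This suggests a question. Does $\sum_i\mathcal S_i$ govern the actual covariance penalty for all designs and all success probabilities, including those for which the LB method was needed?

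Existing results do not settle this, even for a parametric fit with $d$ coefficients. Uniform convergence gives only the order $(nd)^{1/2}$. Faster rates for logistic regression use conditions on the design or on the size of the linear predictor (Bach 2010; Koren and Levy 2015; Chardon, Lerasle and Mourtada 2024). Mourtada and Gaïffas (2022) compare the two fits obtained from the two values of one response, as we do, but their bounds involve the norms of the covariates and the parameter. The closest work is that of Chardon, Pathak and Zhivotovskiy (2026). Under a correct model, they bound the expected log-likelihood ratio by $d\ln(en/d)$, uniformly over designs. Worst-case degrees of freedom for a different binary fit, isotonic regression, are studied by Rossellini, Barber, Ren and Soloff (2026). For general nonlinear procedures, the penalty can far exceed the parameter count (Janson, Fithian and Hastie 2015).

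We show that for a single logistic fit the answer is affirmative, with no logarithmic factor. For each design, $\sum_i\mathcal S_i$ is the order of the largest possible penalty. We also characterize the divergences to which the bound extends. Leave-one-out stability does not explain the result: we give data on which almost every fitted probability moves from nearly zero to nearly one when its observation is deleted.

For local fits the answer is negative. Each observation is then predicted by its own fit, and the kernel weights can move the steep part of that fit onto the observation. For the local linear estimator we find the exact cost, which is a squared logarithm.

Section 2 treats a single fit, and Section 3 its cross-validated penalty. Sections 4 and 5 deal with local linear and varying-coefficient estimation. The Appendix contains all proofs.

## 2 Covariance Penalty of a Logistic Fit

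Throughout, the covariates are fixed, and $Y_1,\ldots,Y_n$ are independent Bernoulli variables with arbitrary means $m_i\in[0,1]$. Write $b(\theta)=\ln(1+e^\theta)$ and $\sigma=b'$.

### 2.1 Prediction Error under Bregman Divergence

A concave function $q$ on $[0,1]$ generates the loss
$$Q(Y,\hat m)=q(\hat m)+q'(\hat m)(Y-\hat m)-q(Y).$$
Let $\lambda=-q'/2$, using a one-sided derivative at corners and limits at the endpoints. Denote by $\mathrm{err}$ the apparent error $\sum_iQ(Y_i,\hat m_i)$, and by $\mathrm{Err}$ the expected loss of the same fitted values on an independent copy of the responses. The optimism theorem of Efron (2004) states that
$$E(\mathrm{Err}-\mathrm{err})=2\,\mathrm{Pen}_q,\qquad \mathrm{Pen}_q=\sum_{i=1}^n\mathrm{cov}\{\lambda(\hat m_i),Y_i\}.\tag{2.1}$$
For the quadratic loss we drop the subscript, so that $\mathrm{Pen}=\sum_i\mathrm{cov}(\hat m_i,Y_i)$.

### 2.2 Fitted Probabilities and LB Degrees of Freedom

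Take any $x_1,\ldots,x_n\in\mathbb R^d$, weights $w_j\in(0,1]$ and a positive semidefinite matrix $\Lambda$. Observations of weight zero are omitted. The fit minimizes
$$L_y(\beta)=\sum_{j=1}^nw_j\{b(x_j^T\beta)-y_jx_j^T\beta\}+\tfrac12\beta^T\Lambda\beta.\tag{2.2}$$
Ordinary logistic regression has $w_j=1$ and $\Lambda=0$. Ridge, smoothing-spline and reproducing-kernel logistic regression are also of this form, as is a local-likelihood fit at one point. A minimizer may not exist, but the fitted probabilities always do.

**Lemma 1.** *Along every sequence of $\beta$ for which $L_y(\beta)\to\inf L_y$, the value $\sigma(x_i^T\beta)$ converges to the same limit $\hat m_i(y)\in[0,1]$. This limit is nondecreasing in $y_i$.*

Since $b''\le1/4$, the Hessian of the first term of (2.2) is at most $B=\frac14\sum_jw_jx_jx_j^T$. Apart from its sign, $B$ is the LB matrix. With $+$ denoting the pseudo-inverse, define
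$$\mathcal S_i=\tfrac14w_ix_i^T(B+\Lambda)^+x_i,\qquad \mathrm{DF}=\sum_{i=1}^n\mathcal S_i=\mathrm{tr}\{(B+\Lambda)^+B\}\le d.\tag{2.3}$$

### 2.3 A Bound for Every Design

Our main result is the following.

**Proposition 1.** *Let the design and $\Lambda$ be arbitrary.*

*(a) For all weights and all means, $\ 0\le\sum_iw_i\,\mathrm{cov}(\hat m_i,Y_i)\le60\,\mathrm{DF}$.*

*(b) If all $w_i=1$ and all $m_i=1/2$, then $\mathrm{Pen}\ge\mathrm{DF}/8$.*

*Consequently, for unit weights,*
$$\mathrm{DF}/8\ \le\ \max_{m_1,\ldots,m_n}\mathrm{Pen}\ \le\ 60\,\mathrm{DF}.\tag{2.4}$$

Thus the trace of one least-squares smoother determines, up to an absolute constant, how much the logistic fit can overfit. The dimension $d$ may exceed $n$. The constants have not been optimized.

The proof regards the response vectors as vertices of a cube. The change in $\hat m_i$ along an edge in direction $i$ is charged to one of its two ends, so that no vertex receives more than $60\,\mathrm{DF}$. Orienting edges in this way is an idea of Haussler, Littlestone and Warmuth (1994), which Haussler (1995) used to bound sums of conditional variances. Their argument concerns label vectors in a Vapnik–Chervonenkis class, such as the separable ones. Here all $2^n$ vectors occur, and the changes are fractional.

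We use two rules for charging. If $\hat m_i$ does not pass from below $1/8$ to above $7/8$, its change is controlled by an ellipsoid of the type constructed by Lewis (1978) and extended to nonhomogeneous losses by Jambulapati, Lee, Liu and Sidford (2024). The other edges are oriented by the mode of a leave-one-out posterior density, and are counted through integration by parts.

### 2.4 Choice of Divergence

If $\lambda$ is unbounded, as for the deviance and exponential losses, the prediction error is already infinite for one observation, since then $\hat m_1=Y_1$. For bounded $\lambda$, let $\mathrm{Lip}(\lambda)\in[0,\infty]$ be its Lipschitz constant.

**Proposition 2.** *Let $\lambda$ be bounded and $d\ge2$. For ordinary logistic regression,*
$$\tfrac14\lfloor d/2\rfloor\,\mathrm{Lip}(\lambda)\ \le\ \sup\mathrm{Pen}_q\ \le\ 60\,d\,\mathrm{Lip}(\lambda),$$
*where the supremum is over all $n$, all designs in $\mathbb R^d$ and all means.*

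Counting parameters therefore bounds the optimism exactly when $q'$ is Lipschitz. The misclassification loss is excluded. The inequality $\mathrm{Pen}_q\le\mathrm{Lip}(\lambda)\,\mathrm{Pen}$ holds for every estimator in this paper, so we state the remaining results for the quadratic loss.

## 3 Cross-Validated Penalty

Let $\hat m_i^{-i}$ be the prediction at $x_i$ after deleting observation $i$. Cross-validation estimates $2\,\mathrm{Pen}$ by
$$\sum_{i=1}^n\{(Y_i-\hat m_i^{-i})^2-(Y_i-\hat m_i)^2\}.\tag{3.1}$$
The two agree to first order in regular problems. However, (3.1) does not inherit Proposition 1.

**Proposition 3.** *For every $n>15$ and $\epsilon>0$, there are data $(x_j,y_j)\in\mathbb R^3\times\{0,1\}$ with the following properties. The ordinary maximum likelihood estimator and all its leave-one-out versions exist and are unique. For $n-15$ of the observations,*
$$y_i=0,\qquad\hat m_i\le\epsilon,\qquad\hat m_i^{-i}\ge1-\epsilon.$$

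For small $\epsilon$, (3.1) exceeds $n-31$ on these data. On the same design, $2\,\mathrm{Pen}\le360$ for all means.

The approximate formula of Fan and Zhang (2005) is better behaved in this respect. It replaces the $i$th term of (3.1) by $(Y_i-\hat m_i)^2\{(1-H_i)^{-2}-1\}$, where $H_i$ is the usual logistic leverage. Truncated at one, this term is at most $4H_i$. The truncated sum is therefore at most $4d$.

## 4 Nonparametric Logistic Regression

Let $U_1,\ldots,U_n\in[0,1]$, and let $K(t)=.75(1-t^2)_+$ be the Epanechnikov kernel. The local linear fit at $u$ is (2.2) with
$$x_j=(1,U_j)^T,\qquad w_j=K\{(U_j-u)/h\}/K(0),\qquad\Lambda=0.\tag{4.1}$$
Both $\hat m_i$ and $\mathcal S_i$ are now taken from the fit at $u=U_i$.

The LB degrees of freedom have order at most $1/h$ for every design. Indeed, cut $[0,1]$ into intervals of length at most $h/2$. Weights within an interval are at least $3/4$, so $\mathcal S_i$ is at most $4/3$ times the least-squares leverage of $x_i$ in its interval. Hence
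$$\sum_{i=1}^n\mathcal S_i\le\tfrac83\lceil2/h\rceil.\tag{4.2}$$
The covariance penalty can be larger.

**Proposition 4.** *There are absolute constants $c,C>0$ such that, for $2/n\le h\le1/3$, the local linear logistic estimator satisfies*
$$c\,h^{-1}\ln^2(nh)\ \le\ \sup\mathrm{Pen}\ \le\ C\,h^{-1}\ln^2(nh),$$
*where the supremum is over all designs in $[0,1]$ and all means.*

The two logarithms have different origins. A large group of equal responses can hold the fitted logit at a height of order $\ln(nh)$ at one point. If the fitted line crosses zero at distance $r$ from that point, its effective bandwidth is only about $r/\ln(nh)$. This can occur simultaneously on about $\ln(nh)$ dyadic scales of $r$. The upper bound shows that a short interval contains at most one such point of concentration.

The designs attaining the lower bound are highly irregular. There is no conflict with Proposition 4 of Fan and Zhang (2005), which assumes a Lipschitz design density bounded away from zero and a smooth logit.

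## 5 Extension to Varying-Coefficient Models

Suppose that observation $j$ also carries a covariate $X_j\in\mathbb R^d$. The local fit of degree $p$ uses the weights in (4.1) and $x_j=(1,U_j,\ldots,U_j^p)^T\otimes X_j$.

### 5.1 Pointwise Fitting

As before, take $\hat m_i$ and $\mathcal S_i$ from the fit at $U_i$.

**Proposition 5.** *Let $d=2$, $p=0$ and $h=1$. For all large $n$, there are a design and means for which $\sum_i\mathcal S_i\le16/3$ and $\mathrm{Pen}\ge c\,n^{1/3}$, with $c>0$ an absolute constant.*

We do not know whether $1/3$ is the largest possible exponent.

### 5.2 Averaged Fitting

Let $\hat m_i(u)$ be the fitted probability of observation $i$ in the fit at $u$, and put
$$\tilde m_i=\int_{\mathbb R}h^{-1}K\{(U_i-u)/h\}\,\hat m_i(u)\,du.$$
For least squares, this averaging was studied by Huang and Chen (2008) and He and Huang (2009).

**Proposition 6.** *For all $d$, $p$, $h$, designs and means,*
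$$\sum_{i=1}^n\mathrm{cov}(\tilde m_i,Y_i)\le45\,d(p+1)(2+1/h).$$

The bound is $d$ times an affine function of $1/h$, which is the form of the empirical degrees-of-freedom formula of Fan and Zhang (2005). For the averaged estimator, a formula of that form is a valid upper bound in every finite sample.

## Appendix: Proofs of Main Results

We use three standard facts.

**(F1)** Marginals of a log-concave density are log-concave (Prékopa 1973).

**(F2)** Suppose finite convex functions on $\mathbb R^d$ converge pointwise to a finite function with a unique minimizer. Then their minimizers eventually exist and converge to it. This follows from local uniform convergence (Rockafellar 1970, Theorem 10.8).

**(F3)** Let two functions be continuous on a rectangle. If one has opposite signs on the two vertical sides, and the other on the two horizontal sides, they have a common zero (Miranda 1940).

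**Notations.** Let $y^{i,t}$ be $y$ with its $i$th entry set to $t$, and put $\Delta_i(y)=\hat m_i(y^{i,1})-\hat m_i(y^{i,0})$. By independence,
$$\mathrm{cov}\{\lambda(\hat m_i),Y_i\}=m_i(1-m_i)\,E[\lambda\{\hat m_i(Y^{i,1})\}-\lambda\{\hat m_i(Y^{i,0})\}].\tag{A.1}$$
Since $|b'''|\le b''$, the property exploited by Bach (2010),
$$b''(\theta+t)\ge e^{-|t|}b''(\theta).\tag{A.2}$$
When $\Lambda$ is positive definite, written $\Lambda\succ0$, let $\hat\beta(y)$ be the minimizer of $L_y$ and let $\hat\theta_j=x_j^T\hat\beta$. Finally, set
$$\phi(\theta,c)=(\theta-c)\{\sigma(\theta)-\sigma(c)\}\ge0.$$

### Proof of Lemma 1

For $p=\sigma(\theta)$ and $p'=\sigma(\theta')$,
$$\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big)=-\ln\big\{\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big\}\ge\tfrac12(\sqrt p-\sqrt{p'})^2.$$
If $L_y(\beta)$ and $L_y(\beta')$ are within $\epsilon$ of the infimum, the corresponding convexity gap of $L_y$ is at most $\epsilon$. The $i$th fitted probabilities then satisfy $w_i(\sqrt p-\sqrt{p'})^2\le2\epsilon$. This proves the first claim.

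Suppose that $\Lambda\succ0$ and that $y_i$ is changed to $y_i'$. Let $\delta$ be the change in $\hat\beta$, and $t_j=x_j^T\delta$. Subtracting the two score equations and multiplying by $\delta^T$ gives
$$\sum_jw_jt_j\{\sigma(\hat\theta_j+t_j)-\sigma(\hat\theta_j)\}+\delta^T\Lambda\delta=w_i(y_i'-y_i)t_i.\tag{A.3}$$
The left side is nonnegative, so $\hat m_i$ is nondecreasing in $y_i$. For general $\Lambda$, the minimizers for $\Lambda+\epsilon I$ form a minimizing sequence of $L_y$ as $\epsilon\to0$. Monotonicity passes to the limit. ∎

The next three lemmas prepare for Proposition 1.

**Lemma 2.** *Let $\Lambda\succ0$ and fix $y\in\{0,1\}^n$. Put $v_i=w_ib''\{\hat\theta_i(y)\}$ and $\tau_i=\hat\theta_i(y^{i,1})-\hat\theta_i(y^{i,0})$. Then $\sum_iv_i\min(1,\tau_i)\le2\,\mathrm{DF}$.*

*Proof.* Let $\Psi(s)=\int_0^s(1+\sqrt u)^{-1}du$, and consider
$$\ln\det\Gamma-\mathrm{tr}(\Lambda\Gamma)-\sum_jv_j\Psi(x_j^T\Gamma x_j),\qquad\Gamma\succ0.$$
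This tends to $-\infty$ when an eigenvalue of $\Gamma$ tends to $0$ or $\infty$, so it has a maximizer. At the maximizer, with $\rho_j=(x_j^T\Gamma x_j)^{1/2}$,
$$\Gamma^{-1}=\Lambda+\sum_j\frac{v_jx_jx_j^T}{1+\rho_j}\preceq\Lambda+B.$$
Multiplying the equality by $\Gamma$ and taking traces yields
$$\sum_j\frac{v_j\rho_j^2}{1+\rho_j}=d-\mathrm{tr}(\Lambda\Gamma)\le d-\mathrm{tr}\{\Lambda(B+\Lambda)^{-1}\}=\mathrm{DF}.\tag{A.4}$$

Now flip $y_i$, and use the notation of (A.3). Put $s=(\delta^T\Gamma^{-1}\delta)^{1/2}$, so that $|t_j|\le\rho_js$. By (A.2),
$$w_jt_j\{\sigma(\hat\theta_j+t_j)-\sigma(\hat\theta_j)\}\ge v_j|t_j|(1-e^{-|t_j|})\ge\frac{v_jt_j^2}{1+|t_j|}\ge\frac{v_jt_j^2}{(1+\rho_j)\max(1,s)}.$$
Thus (A.3) gives $s^2/\max(1,s)\le|t_i|\le\rho_is$. If $\rho_i<1$, it follows that $s\le\rho_i$, and so $\tau_i=|t_i|\le\rho_i^2$. In all cases,
$$\min(1,\tau_i)\le\min(1,\rho_i^2)\le2\rho_i^2/(1+\rho_i).$$
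Now apply (A.4). ∎

**Lemma 3.** *Let $\Lambda\succ0$. Let $E_y$ denote expectation when $\beta$ has density proportional to $e^{-L_y(\beta)}$, and put $\bar\beta=E_y\beta$. For both $\beta_0=\hat\beta$ and $\beta_0=\bar\beta$,*
$$\sum_jw_jE_y\phi(x_j^T\beta,x_j^T\beta_0)\le\mathrm{DF}.$$

*Proof.* The density has Gaussian tails. Integration by parts gives
$$E_y\nabla L_y=0,\qquad E_y\{(\beta-\beta_0)\nabla L_y^T\}=I,\qquad E_y(\nabla L_y\nabla L_y^T)=E_y\nabla^2L_y\preceq B+\Lambda.$$
By the Cauchy–Schwarz inequality, the covariance matrix $\Sigma$ of $\beta$ therefore satisfies $\Sigma\succeq(B+\Lambda)^{-1}$.

For either choice of $\beta_0$, we have $(\bar\beta-\beta_0)^T\nabla L_y(\beta_0)=0$. Hence
$$d=E_y[(\beta-\beta_0)^T\{\nabla L_y(\beta)-\nabla L_y(\beta_0)\}]=\sum_jw_jE_y\phi(x_j^T\beta,x_j^T\beta_0)+E_y\{(\beta-\beta_0)^T\Lambda(\beta-\beta_0)\}.$$
The last term is at least $\mathrm{tr}(\Lambda\Sigma)\ge d-\mathrm{DF}$. ∎

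**Lemma 4.** *Let $\theta$ have a finite mean and a density $f=g\sigma^w$, where $0<w\le1$ and $g$ is nonincreasing on $[0,\infty)$. If $c\ge\max(\ln7,E\theta)$, then $E\phi(\theta,c)\ge1/22$.*

*Proof.* Since $c\le E(2c-\theta)_+$, it suffices to show that $E(2c-\theta)_+\le22c\,E\phi(\theta,c)$. We treat the two half-lines separately, noting that $\sigma(c)\ge7/8$.

For $\theta\le0$, we have $\phi(\theta,c)\ge\frac38(c-\theta)\ge\frac3{16}(2c-\theta)$, which is enough.

On $[0,\infty)$, we have $g/2\le f\le g$. Monotonicity of $g$ gives
$$\int_0^{2c}(2c-\theta)f\le\int_0^c\{(2c-\theta)g(\theta)+\theta g(2c-\theta)\}\,d\theta\le2c\int_0^cg\le2c^2\int_0^1g.$$
The functions $c-\theta$, $\sigma(c)-\sigma(\theta)$ and $g$ are nonnegative and nonincreasing on $[0,1]$, and $\int_0^1\sigma\le5/8$. Chebyshev's integral inequality, applied twice, gives
$$\int_0^1\phi(\theta,c)f\ge\tfrac12\big(c-\tfrac12\big)\big(\tfrac78-\tfrac58\big)\int_0^1g.$$
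The ratio of the two bounds is $16c^2/(c-\frac12)$. It is at most $22c$ because $c\ge11/6$. ∎

### Proof of Proposition 1

If $\Lambda$ is replaced by $\Lambda+\epsilon I$ and $\epsilon\to0$, the fitted probabilities and $\mathrm{DF}$ converge to their original values. We may therefore assume that $\Lambda\succ0$.

For part (a), define the charges
$$\chi_i(y)=8v_i\min(1,\tau_i)+22w_iE_y\{\phi(x_i^T\beta,x_i^T\hat\beta)+\phi(x_i^T\beta,x_i^T\bar\beta)\},$$
with all quantities computed at $y$. Lemmas 2 and 3 give $\sum_i\chi_i(y)\le(16+44)\,\mathrm{DF}$. We claim that
$$w_i\Delta_i(y)\le\chi_i(y^{i,0})+\chi_i(y^{i,1}).\tag{A.5}$$
Write $p_t=\hat m_i(y^{i,t})$ for $t=0,1$. Then
$$\Delta_i=p_1(1-p_0)(1-e^{-\tau_i}).$$
If $p_1\le7/8$, this is at most $8p_1(1-p_1)\min(1,\tau_i)$. If $p_0\ge1/8$, it is at most $8p_0(1-p_0)\min(1,\tau_i)$. In both cases (A.5) holds.

In the remaining case, $x_i\ne0$, $\hat\theta_i(y^{i,1})>\ln7$ and $\hat\theta_i(y^{i,0})<-\ln7$. Let $L^{-i}$ be $L_y$ without its $i$th term. Let $g$ be the density of $x_i^T\beta$ when $\beta$ has density proportional to $e^{-L^{-i}}$. By (F1), $g$ is unimodal. It is therefore nonincreasing on $[0,\infty)$ or nondecreasing on $(-\infty,0]$.

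In the first event, consider the vertex $y^{i,1}$. There $x_i^T\beta$ has density proportional to $g\sigma^{w_i}$. Lemma 4, with $c=\max(x_i^T\hat\beta,x_i^T\bar\beta)$, gives $\chi_i(y^{i,1})\ge w_i$. In the second event, the same argument applied to $-x_i^T\beta$ gives $\chi_i(y^{i,0})\ge w_i$. Since $\Delta_i\le1$, (A.5) follows.

By (A.1) and (A.5),
$$w_i\,\mathrm{cov}(\hat m_i,Y_i)\le E\{(1-m_i)\chi_i(Y^{i,0})+m_i\chi_i(Y^{i,1})\}=E\chi_i(Y).$$
Summing over $i$ gives the upper bound in (a). The lower bound follows from Lemma 1.

For part (b), put $\varepsilon_j=Y_j-1/2$ and $z=\sum_j\varepsilon_jx_j=-\nabla L_Y(0)$. Since $\nabla^2L_Y\preceq B+\Lambda$, one LB step from the origin shows that
$$L_Y(0)-L_Y(\hat\beta)\ge\tfrac12z^T(B+\Lambda)^{-1}z.$$
The right side has mean $\mathrm{DF}/2$. The left side is at most
$$\sum_j\ln\{1+4\varepsilon_j(\hat m_j-\tfrac12)\}\le4\sum_j\varepsilon_j(\hat m_j-\tfrac12),$$
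and the last expression has mean $4\,\mathrm{Pen}$. ∎

### Proof of Proposition 2

The upper bound follows from (A.1), Lemma 1 and Proposition 1. Penalties add over designs that use disjoint pairs of coordinates. It therefore suffices to show that the supremum $P$ for $d=2$ is at least $\mathrm{Lip}(\lambda)/4$.

Fix continuity points $u_1<u_2$ of $\lambda$ in $(0,1)$. For $u\in[u_1,u_2]$ and a large integer $k$, put $c=k(1/2-u)$. Take $k$ observations with $x=(1,0)^T$ and mean $1/2$, and let $S$ be the sum of their responses. Add one observation with $x=(c,1)^T$ and mean $0$, and $N$ observations with $x=(0,1)^T$ and mean $1$.

Write $\beta=(\alpha,\gamma+\ln N)^T$. As $N\to\infty$,
$$L_Y(\beta)-\ln N\to kb(\alpha)-(S-c)\alpha+\gamma+e^{-\gamma}.$$
By (F2), the first $k$ fitted probabilities tend to $(S-c)/k=u+S/k-1/2$ whenever this number lies in $(0,1)$.

Let $\xi=S'/k-1/2$, with $S'$ binomial $(k-1,1/2)$. The differences in (A.1) are nonnegative, and $\lambda$ has only countably many discontinuities. Hence, for almost every $u$,
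$$P\ge\frac k4E\big[\{\lambda(u+\xi+1/k)-\lambda(u+\xi)\}\,\mathrm I(|\xi|\le k^{-1/3})\big].$$
Integrating over $u$ gives
$$(u_2-u_1)P\ge\frac14E\Big[\mathrm I(|\xi|\le k^{-1/3})\,k\int_0^{1/k}\{\lambda(u_2+\xi+s)-\lambda(u_1+\xi+s)\}\,ds\Big].$$
As $k\to\infty$, the right side tends to $\{\lambda(u_2)-\lambda(u_1)\}/4$. Since $\lambda$ is monotone, its difference quotients over continuity points have supremum $\mathrm{Lip}(\lambda)$. ∎

### Proof of Proposition 3

Keep $n$ fixed and let $R\to\infty$. For $1\le j\le n-15$, put
$$p_j=R^{-3j},\quad A_j=\ln\{(1-p_j)/p_j\},\quad x_j=(R^{2j},\,jR^{2j},\,-A_j)^T,\quad y_j=0.$$
Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors. Add two zeros and two ones at each of $\mathbf e_1$ and $\mathbf e_2$, and two zeros and four ones at $(\ln2)\mathbf e_3$. These points make the objective strictly convex and coercive, even after any one deletion.

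Let $v=\sum_jp_jx_j=O(R^{-1})$. Its third coordinate $v_3$ is negative, so $\kappa\sigma(-\kappa v_3)=1$ for some $\kappa\in(0,2]$. The last observation is a one at $\kappa v$. The score now vanishes at $\mathbf e_3$. Hence $\hat\beta=\mathbf e_3$ and $\hat m_j=p_j\to0$ for $j\le n-15$.

Fix $i\le n-15$. For any $\delta$, with $t_j=x_j^T\delta$,
$$L^{-i}(\mathbf e_3+\delta)-L^{-i}(\mathbf e_3)=-p_it_i+\sum_{j\ne i}D_j,\tag{A.6}$$
where $D_j=b(\hat\theta_j+t_j)-b(\hat\theta_j)-\sigma(\hat\theta_j)t_j\ge0$.

Take $\delta=4A_iR^{-2i}(i+1,-1,0)^T$, so that $t_j=4A_iR^{2(j-i)}(i+1-j)$ for $j\le n-15$. There are three kinds of terms.

- If $i<j\le n-15$, then $t_j\le0$ and $D_j\le p_j|t_j|=O(R^{-j-2i}\ln R)$.
- If $j<i$, then $t_j\to0$ and $D_j=O(p_jt_j^2)=O(R^{j-4i}\ln^2R)$.
- For the other fifteen points, $D_j=O(\|\delta\|^2)=O(R^{-4i}\ln^2R)$.

All of these are $o(p_i)$. For large $R$, the minimum of (A.6) is thus at most $-3p_iA_i$. Since $D_j\ge0$, its minimizer has $t_i\ge3A_i$. Therefore $\hat m_i^{-i}\ge\sigma(2A_i)\to1$. ∎

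### Proof of the Upper Bound in Proposition 4

Cover $[0,1]$ by $G=\lceil4/h\rceil$ disjoint intervals of length $h/4$, called blocks. Fix a nonempty block. Let $\nu$ be the number of design points within distance $h$ of it, and put $A=3\ln(\nu+e)$, so that $\nu Ae^{-A}\le1$.

We show that the block contributes $O(A^2)$ to $\mathrm{Pen}$. This suffices, because the numbers $\nu$ sum to at most $10n$ and $\ln^2(\nu+e)$ is concave. The total is then $O\{G\ln^2(10n/G+e)\}$.

*Step 1: Reduction to a core.* Order the observations of the block by position, breaking ties in a fixed way. Given $y$, say that $i$ is in the *core* if both labels occur before $i$, and both occur after $i$, within the block. The core consists of consecutive observations. We have
$$\sum_im_iP(\text{no one precedes }i)=\sum_im_i\prod_{j<i}(1-m_j)\le1,$$
and there are three similar bounds. By (A.1), the contribution of the block is at most $4+\frac14\max_y\sum_{\rm core}\Delta_i(y)$.

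Fix $y$, and let $\ell\le h/4$ be the length of the interval spanned by the core. If $\ell=0$, (A.3) with a vanishing ridge shows that each $\Delta_i$ in the core is at most the reciprocal of the size of the core. So assume $\ell>0$.

For $i$ in the core and $t\in[0,1]$, consider the fit at $U_i$ with responses $y^{i,t}$. Both labels occur at or beyond each end of the core, so its objective is strictly convex and coercive. The fitted line $\theta(u)$ therefore exists and is smooth in $t$. Let $\gamma$ be its absolute slope and $\theta_j=\theta(U_j)$. In Steps 2 and 3, $w_j$ and $y_j$ denote the weights and responses of this fit.

*Step 2: A bound on the slope.* Put $r_j=y_j$ if $\theta_j<0$, and $r_j=1-y_j$ otherwise. Let $s_j=\sigma(-|\theta_j|)$ and $V=\sum_jw_js_j$. The score equation $\sum_jw_j\theta_j\{\sigma(\theta_j)-y_j\}=0$ becomes
$$\sum_jw_jr_j|\theta_j|=\sum_jw_js_j|\theta_j|\le\min(\nu,AV+1).\tag{A.7}$$
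At one end of the core, and everywhere beyond it, $\theta$ has constant sign and $|\theta|\ge\gamma\ell/2$. Some observation there has $r_j=1$ and $w_j\ge3/4$. Hence
$$\tfrac38\gamma\ell\le\min(\nu,AV+1).\tag{A.8}$$

*Step 3: Steep fits have a common center.* Call the fit *relevant* if $|\theta_i|\le A$, and *steep* if in addition $\gamma\ell\ge100A$. For a steep fit, (A.8) gives $V\ge36$. Define its zone as $I=\{u:|\theta(u)|\le10A\}$. The zone contains $U_i$ and has length at most $h/20$. Every fit centered in the block therefore gives weight at least $3/4$ to each point of $I$. By (A.7),
$$\sum_{U_j\notin I}w_jr_j\le\frac{AV+1}{10A}\le\frac V9,\qquad\sum_{U_j\notin I}w_js_j\le\nu e^{-10A}\le1.\tag{A.9}$$

We also have $\sum_jw_j\{\sigma(\theta_j)-y_j\}=0$, $\sigma(\theta_j)\ge s_j$ and $|\sigma(\theta_j)-y_j|\le r_j+s_j$. Consequently,
$$\sum_{U_j\in I}y_j\ge\sum_{U_j\in I}w_j\sigma(\theta_j)-\sum_{U_j\notin I}w_j(r_j+s_j)\ge\tfrac89V-2.$$
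The same bound holds for the sum of $1-y_j$.

Take a second steep fit, marked by primes, and suppose that $I\cap I'=\emptyset$. Its responses differ from those of the first fit in at most two entries, and $\theta'$ has constant sign on $I$. Applying (A.9) to the second fit gives
$$V'/9\ge\sum_{U_j\in I}w_j'r_j'\ge\tfrac34\big(\tfrac89V-4\big)\ge V/2.$$
By symmetry, $V/9\ge V'/2$, which is impossible. The zones are thus pairwise intersecting compact intervals, and they have a common point $u^*$. Every steep fit satisfies $\gamma|U_i-u^*|\le11A$.

This inequality persists if $u^*$ is moved to the nearest point of the interval spanned by the core. If there is no steep fit, take any $u^*$ in that interval. Together with (A.8), we conclude that every relevant fit satisfies
$$\gamma\max\{|U_i-u^*|/(100A),\ \ell/(3\nu)\}\le1.\tag{A.10}$$

*Step 4: Summation.* Let $\{u:|u-u^*|\le\ell/(6\nu)\}$ be one cell. Cover the rest of the core by $O(A)$ dyadic shells around it, and cut each side of each shell into $\lceil100A\rceil$ equal cells. There are $O(A^2)$ cells. By (A.10), the line of a relevant fit varies by at most one over the cell $T$ containing $U_i$.

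Differentiate the score equation in $t$, and use (A.2). For a relevant fit,
$$\frac{d\hat m_i}{dt}=b''(\theta_i)\,x_i^T\Big\{\sum_jw_jb''(\theta_j)x_jx_j^T\Big\}^{-1}x_i\le\frac{4e}3\,x_i^T\Big(\sum_{j\in{\rm core},\,U_j\in T}x_jx_j^T\Big)^+x_i.$$
The quadratic forms on the right are leverages, and they sum to at most two in each cell. Also, $\hat m_i$ is nondecreasing in $t$, so its increase over the set where $|\theta_i|>A$ is at most $2e^{-A}$. Integrating in $t$ and summing gives $\sum_{\rm core}\Delta_i\le2\nu e^{-A}+O(A^2)=O(A^2)$. ∎

One construction supplies both remaining lower bounds.

**Lemma 5.** *Let $h=1$. There are absolute constants $c,C>0$ such that the following hold for all large $A$.*

*(a) For the local linear fit, some design and means with at most $e^{4A}$ observations give $\mathrm{Pen}\ge cA^2$.*

*(b) For the varying-coefficient fit with $d=2$ and $p=0$, some design and means with at most $CA^3$ observations give $\mathrm{Pen}\ge cA$.*

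*Proof.* Put $(\eta,Z_0)=(1,e^{A/4})$ in case (a), and $(\eta,Z_0)=(1/A,8)$ in case (b). Let $k=2\lceil50A^2Z_0^2\rceil$ and $z_j=(1+1/k)^j$. Let $M$ be the first index with $z_M\ge Z_0$, and write $Z=z_M$. Put $N_0=\lceil k(Z+1)/2\rceil$. Finally, let $N=\lceil kZe^{3A}\rceil$ in case (a), and $N=\lceil4kZA\rceil$ in case (b). For a small $\epsilon>0$, the observations are as follows.

| Number | Position $U$ | Vector $x^T$ | Mean |
|---|---|---|---|
| one for each $0\le j<M$ | $\epsilon z_j$ | $(1,U)$ | $1/2$ |
| $N_0$ | $\epsilon$ | $(1,U)$ | $0$ |
| $N$ | $0$ | $(\eta,0)$ | $1$ |
| $k/2$ | $1$ | $(1,U)$ | $1$ |

The sample sizes are as claimed. In case (a), all the vectors equal $(1,U)^T$, so the fit is the local linear one.

*The limiting fit.* Fix $i$ with $2\le z_i\le Z/2$, and write $\beta=(\alpha,-\gamma/\epsilon)^T$ and $\theta(z)=\alpha-\gamma z$. In the fit at $\epsilon z_i$, the last group has weight $2\epsilon z_i-\epsilon^2z_i^2$, and all other weights tend to one as $\epsilon\to0$. The objective converges pointwise to
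$$\sum_{j<M}[b\{\theta(z_j)\}-y_j\theta(z_j)]+N_0b\{\theta(1)\}+Nb(-\eta\alpha)+kz_i\gamma_+.\tag{A.11}$$
For $\gamma>0$, its stationarity equations are $F_1=F_2=0$, where
$$F_1=\sum_{j<M}[\sigma\{\theta(z_j)\}-y_j]+N_0\sigma\{\theta(1)\}-N\eta\,\sigma(-\eta\alpha),$$
$$F_2=\sum_{j<M}z_j[\sigma\{\theta(z_j)\}-y_j]+N_0\sigma\{\theta(1)\}-kz_i.$$

Since $\sum_{j<M}z_j=k(Z-1)$, Chebyshev's inequality shows that
$$\Big|\sum_{j<M,\,j\ne i}z_j(Y_j-\tfrac12)\Big|\le\sqrt k\,Z$$
with probability at least $3/4$. Fix such responses, and let $y_i=t\in[0,1]$. Then $\xi=\sum_{j<M}z_j(y_j-\frac12)$ satisfies $|\xi|\le2\sqrt kZ$.

*Location of the minimizer.* Reparametrize by $\theta(z)=\tau+a(1-z/z_i)$, and consider the rectangle $|\tau|\le1$, $A\le a\le5A$. On it, $\theta(1)\ge A/2-1$ and $\theta(Z)\le1-A$. Because $z_j=k(z_{j+1}-z_j)$ and $\sigma\{\theta(z)\}$ is monotone,
$$\sum_{j<M}z_j\sigma\{\theta(z_j)\}=k\int_1^Z\sigma\{\theta(z)\}\,dz+O(Z)=k\Big(z_i-1+\frac{\tau z_i}a\Big)+O(Z+kZe^{-A/2}).$$
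Hence $F_2=k\tau z_i/a-\xi+o(k/A)$, uniformly as $A\to\infty$. Since $kz_i/a\ge2k/(5A)\ge3\sqrt kZ$, the function $F_2$ has the sign of $\tau$ on the sides $\tau=\pm1$.

Next, $M\le(k+1)\ln Z\le.27kZ$. The first two terms of $F_1$ therefore sum to a number between $.2kZ$ and $.9kZ$. In both cases, $N\eta\,\sigma\{-\eta(\tau+a)\}$ exceeds $kZ$ at $a=A$, and is below $.1kZ$ at $a=5A$. By (F3), (A.11) has a stationary point in the rectangle. The Hessian there is positive definite, so this point is the unique minimizer and is smooth in $t$.

*Sensitivity to $y_i$.* At the minimizer, the fitted probability of observation $i$ is $\sigma(\tau)$. Differentiate the stationarity equations, and apply the Cauchy–Schwarz inequality in the $\gamma$ direction. This gives
$$\frac{d\sigma(\tau)}{dt}\ge\frac{b''(1)\,z_i^2}{\sum_{j<M}z_j^2b''\{\theta(z_j)\}+N_0b''\{\theta(1)\}}.\tag{A.12}$$

Put $\rho_j=z_j/z_i$, so that $b''\{\theta(z_j)\}\le e^{1-A|1-\rho_j|}$. For $\rho_j\ge1/2$, we have $|1-\rho_j|\ge\frac12|\ln\rho_j|$ and $|\ln\rho_j|\ge|j-i|/(k+1)$. Summing a geometric series, these terms contribute $O(kz_i^2/A)$ to the denominator. The terms with $\rho_j<1/2$ contribute $O(kz_i^2e^{-A/2})$, and the last term is $O(kZe^{-A/2})$. Thus (A.12) is at least $c_1A/k$ for an absolute constant $c_1>0$.

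Integrate over $t$, and apply (F2) at $t=0$ and $t=1$. There are finitely many indices and response vectors. For one sufficiently small $\epsilon$, therefore, each admissible $i$ has $\Delta_i(Y)\ge c_1A/(2k)$ with probability at least $3/4$. There are at least $k\ln(Z/4)-1$ admissible indices, and all the $\Delta_j$ are nonnegative. By (A.1), $\mathrm{Pen}\ge c_2A\ln(Z/4)$, which proves both parts. ∎

### Proofs of the Lower Bound in Proposition 4 and of Proposition 5

Let $G=\lfloor1/(3h)\rfloor\ge1/(6h)$. Suppose first that $nh$ exceeds a large constant, and put $A=\frac14\ln(nh)$. Place a rescaled copy of the design of Lemma 5(a) in each interval $[3gh,3gh+h]$, $0\le g<G$. This uses at most $Gnh\le n$ observations. Put the remaining ones at $U=1$. No window meets two of these groups, and all covariances are nonnegative. Hence $\mathrm{Pen}\ge cGA^2$.

If $nh$ is below that constant, replace each copy by one observation of mean $1/2$. Its fitted value equals its response, so $\mathrm{Pen}\ge G/4$. This completes the proof of Proposition 4.

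For Proposition 5, apply Lemma 5(b) with $A=(n/C)^{1/3}$, and complete the sample with observations having $X=0$. The bound on $\sum_i\mathcal S_i$ follows as in (4.2). ∎

### Proof of Proposition 6

Let $w_i(u)$ be the weights in (4.1). They vanish unless $-h<u<1+h$. The function $\hat m_i(u)$ is measurable, being a limit of ridge fits that are continuous in $u$. Therefore
$$\sum_i\mathrm{cov}(\tilde m_i,Y_i)=\frac{K(0)}h\int_{-h}^{1+h}\sum_iw_i(u)\,\mathrm{cov}\{\hat m_i(u),Y_i\}\,du.$$
By Proposition 1(a), the integrand is at most $60\,d(p+1)$. Since $K(0)=3/4$, the result follows. ∎
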